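# A short proof of the risk bounds for kernel density estimation in random effects models driven by weighted fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract** Ennaji, El Maroufy and El Omari bounded the $\mathbb L^2$-risk of a two-stage kernel estimator of the density of the random effect $\psi$ in $dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB_{a,b}(t)$. Here $B_{a,b}$ is a weighted fractional Brownian motion with $0<b<1\wedge(1+a)$, and $\psi$ has finite moments. The drift has polynomial growth, is dissipative and mean-square Lipschitz in the state, and is invertible and strongly decreasing in $\psi$. We give a short proof of their bound under the same assumptions. One pathwise inequality, due to the monotonicity of the drift, replaces the energy estimates, Gronwall's lemma and Young integration. With their first-stage bandwidth, it also lowers the factor $\varepsilon$ in the bound to $\varepsilon^{4/(3-b)}$. We add an elementary proof of their oracle inequality for the selected bandwidth, with the summability condition on the bandwidths understood uniformly in the sample size.

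**Keywords** Weighted fractional Brownian motion, Random effect, Kernel estimator, Pathwise comparison, Bandwidth selection

**AMS 2010 subject classifications** 60G22, 62G07, 62M09

## 1. Introduction

The weighted fractional Brownian motion (wfBm) of Bojdecki, Gorostiza and Talarczyk [2] is a two-parameter Gaussian process that allows long memory without requiring stationary increments. It can therefore serve as the noise in models of repeated measurements, where each subject follows a stochastic differential equation with its own unobserved parameter. The statistical problem is to recover the density $f$ of this random effect.

A common nonparametric method first estimates the effect of each subject and then smooths these estimates. For Brownian noise it was developed by Comte, Genon-Catalot and Samson [3], and Dion [4] combined it with the selection rule of Goldenshluger and Lepski [5]. Fractional noise is treated in [6], and small fractional noise in [7], for drifts that are linear in the effect. Ennaji, El Maroufy and El Omari [1] considered the nonlinear model

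$$dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB_{a,b}(t),\qquad X(0)=0,\quad \varepsilon\in(0,1].$$

Their first stage inverts a kernel estimator of the trend, of the kind studied in [8, 9, 10]. Their main result [1, Theorem 2] bounds the mean integrated squared risk of the resulting density estimator. Most of the work lies in the error bound for a single effect [1, Theorem 1], which rests on four lemmas.

We prove both theorems from the beginning, under the assumptions of [1]. The only property of the solution that we need is

$$|X(t)-x(s)|\le 2\varepsilon\sup_{[0,T]}|B_{a,b}|+|t-s|\,|S(0,\psi)|,$$

where $x$ solves the equation without noise. It holds because a nonincreasing drift cannot push two paths apart. Its proof uses the last time at which the paths meet, a classical device familiar from Skorokhod's reflection lemma [11, Section 3.6]. The second stage then needs only the Lipschitz dependence of a kernel estimator on its data, which is a pathwise form of the Taylor estimate in [3, 6]. The same inequality leads to a proof of the oracle inequality [1, Theorem 3], for which [1] refers to the method of [4].

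Section 2 collects the facts on the wfBm that are used. Section 3 states the assumptions and results, and Section 4 compares the argument with earlier ones. All proofs are in the Appendix. The estimators are those of [1], where simulations can be found.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $\mathbb L^2(\mathbb R)$, $\mathbb L^1(\mathbb R)$ and $\mathbb L^\infty(\mathbb R)$, and $\|Z\|_\Omega=(\mathbb E|Z|^2)^{1/2}$. Convolution is denoted by $\star$, and $K_h=h^{-1}K(\cdot/h)$ for any kernel $K$. The bandwidth called $h'$ in [1] is called $\ell$ here. Constants may depend on $S,f,a,b,T,\tau$ and the kernels, but never on $\varepsilon$, $n$ or the bandwidths. The value of $C$ may change from line to line.

## 2. Weighted fractional Brownian motion

Fix $T>0$, $a>-1$ and $0<b<1\wedge(1+a)$. The wfBm $B=B_{a,b}$ is the centered Gaussian process with covariance

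$$\int_0^{s\wedge t}u^a\big((t-u)^b+(s-u)^b\big)\,du=\int_0^s\!\!\int_0^t\phi(u,v)\,dv\,du,\qquad \phi(u,v)=b(u\wedge v)^a|u-v|^{b-1}.$$

Hence, for $0\le s\le t\le T$,

$$\mathbb E|B(t)-B(s)|^2=2\int_s^tu^a(t-u)^b\,du\le 2(t-s)^b\int_s^tu^a\,du. \tag{1}$$

Kolmogorov's criterion [12, Theorem I.2.1] states that a process with $Z(0)=0$ and $\mathbb E|Z(t)-Z(s)|^q\le C|t-s|^{1+\beta}$ on $[0,T]$, where $q\ge1$ and $\beta>0$, has a continuous version with $\mathbb E\sup_{[0,T]}|Z|^q<\infty$. Since $B$ is Gaussian, (1) shows that it applies for every $q>2/b$. We therefore take $B$ continuous, and $B^*=\sup_{[0,T]}|B|$ has moments of all orders.

The Wiener integral of a bounded Borel function $\varphi$ on $[0,T]$ is centered, with variance $\iint\varphi(u)\varphi(v)\phi(u,v)\,du\,dv$. Since $\phi\ge0$,

$$\Big\|\int_0^T\varphi\,dB\Big\|_\Omega\le\|\varphi\|_\infty\,\|B(t)-B(s)\|_\Omega\qquad\text{if $\varphi$ vanishes outside $[s,t]\subset[0,T]$.} \tag{2}$$

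## 3. Main results

Let $\psi$ be independent of $B$, with density $f$ and moments of all orders. For a known Borel function $S$ and $\varepsilon\in(0,1]$, consider on $[0,T]$ the equations

$$X(t)=\int_0^tS(X(r),\psi)\,dr+\varepsilon B(t),\qquad x(t)=\int_0^tS(x(r),\psi)\,dr. \tag{3}$$

The subjects $X^1,\dots,X^n$ correspond to independent copies $(\psi_i,B^i)$ of $(\psi,B)$. The following assumptions are those of [1], whose condition (12) is included here in $\mathbf H_4$.

- $\mathbf H_1$: $S$ is continuously differentiable in $z$, and $(z-z')(S(z,u)-S(z',u))\le-M|z-z'|^2$ for some $M>0$.
- $\mathbf H_2$: $|S(z,u)|\le L(1+|z|^p+|u|^p)$ for some $L>0$ and some integer $p\ge0$.
- $\mathbf H_3$: For some $M_1>0$, $\mathbb E|S(Z,\psi)-S(Z',\psi)|^2\le M_1\mathbb E|Z-Z'|^2$ for all square integrable random variables $Z,Z'$.
- $\mathbf H_4$: Each $S_z=S(z,\cdot)$ is a bijection of $\mathbb R$, and $(u-v)(S(z,u)-S(z,v))\le-M_2|u-v|^2$ for some $M_2>0$.
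- $\mathbf H_5$: $K$ is a bounded probability density that vanishes outside some interval $[-\rho,\rho]$.
- $\mathbf H_6$: $G$ is integrable and differentiable, $\int G=1$, and $\|G\|+\|G'\|<\infty$.

### 3.1. Estimation of the random effects

**Lemma 1**
Suppose that $S$ is continuously differentiable and nonincreasing in $z$, as it is under $\mathbf H_1$. Then the equations (3) have unique continuous solutions, and

$$|X(t)-x(s)|\le2\varepsilon B^*+|t-s|\,|S(0,\psi)|\qquad\text{for all } s,t\in[0,T]. \tag{4}$$

Fix $\tau\in(0,T)$. As in [1], set

$$\widehat Q=\int_0^TK_h(t-\tau)\,dX(t),\qquad \widehat\psi^{(1)}=S_{X(\tau)}^{-1}(\widehat Q),\qquad \widehat\psi^{(2)}=S_{x(\tau)}^{-1}(\widehat Q).$$

The integral against $dX$ is the sum of the Lebesgue and Wiener integrals given by (3). The quantity $\widehat\psi^{(2)}$ involves the unobserved $x(\tau)$, and is included because [1, Theorem 1] covers it.

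**Theorem 1**
Under $\mathbf H_1$–$\mathbf H_5$, there is a constant $A_1>0$ such that, for all $h>0$ and $\varepsilon\in(0,1]$,

$$\mathbb E|\widehat\psi^{(k)}-\psi|^2\le A_1\big(h^2+\varepsilon^2h^{b-1}\big),\qquad k=1,2. \tag{5}$$

This implies [1, Theorem 1], whose bound has an additional term $\varepsilon$. For the bandwidth $h=\varepsilon^{2/(3-b)}$ used in [1], the right side of (5) equals $2A_1\varepsilon^{4/(3-b)}$, which is at most $2A_1\varepsilon$.

### 3.2. Mean integrated squared risk bound

Fix $k\in\{1,2\}$ and let $\widehat\psi_i$ be the value of $\widehat\psi^{(k)}$ for the $i$-th subject. For $\ell>0$, set

$$\widehat f_\ell=\frac1n\sum_{i=1}^nG_\ell(\cdot-\widehat\psi_i),\qquad \widetilde f_\ell=\frac1n\sum_{i=1}^nG_\ell(\cdot-\psi_i),\qquad f_\ell=G_\ell\star f.$$

These functions belong to $\mathbb L^2(\mathbb R)$. If $f$ does not, both sides of the bounds (6) and (7) below are infinite, so we assume from now on that $\|f\|<\infty$.

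**Theorem 2**
Under $\mathbf H_1$–$\mathbf H_6$, for all $n\ge1$, $h,\ell>0$ and $\varepsilon\in(0,1]$,

$$\mathbb E\|\widehat f_\ell-f\|^2\le2\|f_\ell-f\|^2+\frac{2\|G\|^2}{n\ell}+\frac{2A_1\|G'\|^2}{\ell^3}\big(h^2+\varepsilon^2h^{b-1}\big). \tag{6}$$

For $h=\varepsilon^{2/(3-b)}$, the last term is $4A_1\|G'\|^2\ell^{-3}\varepsilon^{4/(3-b)}$.

Since $\varepsilon^{4/(3-b)}\le\varepsilon$, this gives [1, Theorem 2], where the same $h$ enters through [1, Corollary 1]. The bias $\|f_\ell-f\|$ is printed there without its square, although the proof produces the square. The printed form also follows from (6), because $\|f_\ell-f\|\le(1+\|G\|_1)\|f\|$.

Substitution in (6) gives the following rates.

**Corollary 1**
Assume $\mathbf H_1$–$\mathbf H_6$ and $\|f_\ell-f\|=\mathcal O(\ell^\delta)$ as $\ell\to0$, for some $\delta>0$. Let $1\le\theta\le4/(3-b)$, and take $h=\varepsilon^{2/(3-b)}$, $\ell=\varepsilon^{\theta/(3+2\delta)}$ and $n\ge\ell^{-(1+2\delta)}$. Then, as $\varepsilon\to0$,

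$$\mathbb E\|\widehat f_\ell-f\|^2=\mathcal O\big(\varepsilon^{2\delta\theta/(3+2\delta)}\big).$$

The bias condition holds if $f$ is in a Nikol'ski class of order $\delta$, $\int|u|^\delta|G(u)|\,du<\infty$, and $\int u^jG(u)\,du=0$ for all integers $1\le j<\delta$ [13, Proposition 1.5]. The choice $\theta=1$ gives the rate of [1, Corollary 2]. A larger $\theta$ gives a faster rate and requires more subjects.

### 3.3. Adaptation of the bandwidth

Take $h=\varepsilon^{2/(3-b)}$. Let $\mathbb H$ be a nonempty set of at most $n$ bandwidths $\ell$, each satisfying $n\ell\ge1$ and $\ell^3\ge\varepsilon$. The rule of [5], in the form used in [1, 4], is

$$V(\ell)=\kappa_1\frac{\|G\|^2}{n\ell}+\kappa_2\frac{\|G'\|^2\varepsilon}{\ell^3},\qquad A(\ell)=\max_{m\in\mathbb H}\big(\|G_m\star\widehat f_\ell-\widehat f_m\|^2-V(m)\big)_+,$$

with $\widehat\ell$ a minimizer of $A+V$ over $\mathbb H$. Put

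$$\gamma=\|G\|_1\ge1,\qquad c_0=\frac{\|G\|}{8\gamma\|f\|},\qquad \Sigma=\sum_{\ell\in\mathbb H}\ell^{-1/2}e^{-c_0/\sqrt\ell}.$$

**Theorem 3**
Assume $\mathbf H_1$–$\mathbf H_6$, with $h$ and $\mathbb H$ as above. If $\kappa_1\ge128\gamma^2$ and $\kappa_2\ge64\gamma^2A_1$, then

$$\mathbb E\|\widehat f_{\widehat\ell}-f\|^2\le\min_{\ell\in\mathbb H}\big(18\gamma^2\|f_\ell-f\|^2+7V(\ell)\big)+\frac{C(1+\Sigma)}{n}. \tag{7}$$

In [1], the sum $\sum_{\ell\in\mathbb H}\ell^{-1/2}e^{-c/\sqrt\ell}$ is required to be finite for every $c>0$. Since $\mathbb H$ is finite, we read this in the usual way, as a bound independent of $n$. Then (7) is [1, Theorem 3].

Results of this kind are usually derived from Talagrand's inequality [14]. The following cruder bound is enough, and it is needed only for Theorem 3. Its proof is the standard exponential martingale argument [15], applied to the expansion of a squared norm. Related reductions for Hilbert space valued martingales appear in [16].

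**Lemma 2**
Let $\eta_1,\dots,\eta_n$ be independent centered vectors in a separable real Hilbert space. Suppose that $\|\eta_i\|\le1$ and $\mathbb E\langle\eta_i,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$, where $\sigma>0$. Then, with an absolute constant $C$,

$$\mathbb E\big(\|\eta_1+\dots+\eta_n\|^2-2n\big)_+\le64\,n\sigma^2e^{-1/(32\sigma^2)}+\frac Cn.$$

### 3.4. Special cases

The Langevin drift $S(z,u)=-d_1(z+u)+d_2$, with $d_1>0$, satisfies $\mathbf H_1$–$\mathbf H_4$. The other example in [1], $S(z,u)=-(z+u)-(z+u)^3$, satisfies $\mathbf H_1$, $\mathbf H_2$ and $\mathbf H_4$, but not $\mathbf H_3$. It is covered by the next statement, with $q=2$. A related relaxation is suggested in [1, Remark 1].

**Corollary 2**
Theorems 1–3 remain true if $\mathbf H_3$ is replaced by the existence of $L',q\ge0$ such that

$$|S(z,u)-S(z',u)|\le L'(1+|z|+|z'|+|u|)^q\,|z-z'|\qquad\text{for all } z,z',u\in\mathbb R. \tag{8}$$

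## 4. Conclusion

The only earlier proof of the risk bound that we know is that of [1]. It bounds the solution by an energy estimate and Gronwall's lemma, controls $X-x$ by Young integration by parts, and estimates the increments of $x$ separately. It then splits the error of $\widehat Q$ into three terms, and adds a fourth to reach $\widehat\psi^{(1)}$. Here (4) replaces the three estimates on the solutions, and one decomposition into two terms treats both estimators.

For Lipschitz drifts, the literature on trend estimation offers a shorter scheme than that of [1]; see [8, 9] and, for linear drifts, [10, Lemma 2.1 and (4.1)]. It already gives $X-x=\mathcal O(\varepsilon)$, so the order in (5) is the expected one for such drifts. That scheme still needs Gronwall's lemma, a separate regularity bound for the trend and the three-term decomposition. The proof of (4) uses only the sign of $\partial_zS$, which is why it applies unchanged to the cubic drift.

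In the second stage, [1] and [6] center the estimator at its own mean and compute an additional bias. Comparing it pathwise with $\widetilde f_\ell$ avoids this computation and controls all bandwidths at once.

The argument relies on the order of the real line in (4), and on $b>0$ in (2). Multidimensional states and the range $b<0$ would need other arguments at these two points.

## Appendix

**Proof of Lemma 1.**
Fix $\omega$ and put $g=S(\cdot,\psi)$. The functions $x$ and $X-\varepsilon B$ solve ordinary differential equations whose right sides are continuous and locally Lipschitz in the state. They therefore exist and are unique up to a possible explosion time. We work before that time.

Since $\frac{d}{dt}g(x)^2=2g'(x)g(x)^2\le0$, we have $|x'|=|g(x)|\le|g(0)|$.

Suppose that $X(t)>x(t)$, and let $r$ be the last time before $t$ at which $X$ and $x$ agree. On $[r,t]$ we have $X\ge x$, hence $g(X)\le g(x)$, and

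$$X(t)-x(t)=\int_r^t\big(g(X(u))-g(x(u))\big)\,du+\varepsilon\big(B(t)-B(r)\big)\le2\varepsilon B^*.$$

The case $X(t)<x(t)$ is symmetric. The bounds on $|x'|$ and $|X-x|$ exclude explosion on $[0,T]$ and give (4). □

**Proof of Theorem 1.**
Let $Y=X(\tau)$ if $k=1$, and $Y=x(\tau)$ if $k=2$. In both cases, (4) gives

$$|X(t)-Y|\le4\varepsilon B^*+|t-\tau|\,|S(0,\psi)|,\qquad t\in[0,T]. \tag{9}$$

Both $B^*$ and, by $\mathbf H_2$, $S(0,\psi)$ have moments of all orders. So do $Y$ (take $t=0$) and $X(t)$. Writing $D(t)=S(X(t),\psi)$, we obtain from $\mathbf H_3$ that

$$\|D(t)-S(Y,\psi)\|_\Omega\le C\big(\varepsilon+|t-\tau|\big). \tag{10}$$

At $t=0$, this shows that $\|S(Y,\psi)\|_\Omega\le C$. Set $D(t)=0$ outside $[0,T]$. There $|t-\tau|\ge\tau\wedge(T-\tau)$, so (10) holds for every real $t$ after enlarging $C$.

Since $\int K=1$,

$$\widehat Q-S(Y,\psi)=\int_{-\rho}^{\rho}K(v)\big(D(\tau+hv)-S(Y,\psi)\big)\,dv+\varepsilon\int_0^TK_h(t-\tau)\,dB(t).$$

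By (10) and Jensen's inequality, the first term has second moment at most $C(\varepsilon^2+h^2)$. Let $I=[0,T]\cap[\tau-\rho h,\tau+\rho h]$. Then $\int_Iu^a\,du\le Ch$ for all $h>0$, because $u^a$ is bounded near $\tau$ and integrable on $[0,T]$. By (2) and (1), the second term has second moment at most

$$\varepsilon^2\,\frac{\|K\|_\infty^2}{h^2}\,2(2\rho h)^b\int_Iu^a\,du\le C\varepsilon^2h^{b-1}.$$

Finally, $\widehat Q=S(Y,\widehat\psi^{(k)})$, so $\mathbf H_4$ gives $M_2|\widehat\psi^{(k)}-\psi|\le|\widehat Q-S(Y,\psi)|$. Thus

$$\mathbb E|\widehat\psi^{(k)}-\psi|^2\le C\big(\varepsilon^2+h^2+\varepsilon^2h^{b-1}\big).$$

The term $\varepsilon^2$ is at most $\varepsilon^2h^{b-1}$ if $h\le1$, and at most $h^2$ if $h\ge1$. This proves (5). □

**Proof of Theorem 2.**
We have $G_\ell(\cdot-u)-G_\ell(\cdot-v)=\int_u^v(G_\ell)'(\cdot-r)\,dr$, and the integrand has norm $\ell^{-3/2}\|G'\|$. The triangle inequality therefore gives

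$$\|\widehat f_\ell-\widetilde f_\ell\|\le\frac{\|G'\|}{\ell^{3/2}}\,\Delta,\qquad\text{where }\Delta=\frac1n\sum_{i=1}^n|\widehat\psi_i-\psi_i|. \tag{11}$$

By Jensen's inequality, $\mathbb E\Delta^2$ is at most the right side of (5). Also, $\widetilde f_\ell$ is an average of $n$ independent vectors of $\mathbb L^2(\mathbb R)$, each with mean $f_\ell$ and squared norm $\|G\|^2/\ell$. Hence

$$\mathbb E\|\widetilde f_\ell-f\|^2\le\|f_\ell-f\|^2+\frac{\|G\|^2}{n\ell}.$$

Now (6) follows from $\|\widehat f_\ell-f\|^2\le2\|\widetilde f_\ell-f\|^2+2\|\widehat f_\ell-\widetilde f_\ell\|^2$. □

This completes the proof of the main result. The remaining proofs concern Subsections 3.3 and 3.4.

**Proof of Lemma 2.**
Put $U_j=\eta_1+\dots+\eta_j$, with $U_0=0$, and fix $y\ge2n$. Let $\nu$ be the first $j\le n$ with $\|U_j\|^2>y$, or $\nu=\infty$ if there is none. The variables

$$d_i=\langle U_{i-1},\eta_i\rangle\,\mathbb 1_{\{i\le\nu\}}$$

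are martingale differences, with $|d_i|\le\sqrt y$ and conditional variances at most $\sigma^2y$. On $\{\nu\le n\}$, expanding the square gives

$$y<\|U_\nu\|^2\le2\sum_{i=1}^nd_i+n,\qquad\text{so that}\qquad\sum_{i=1}^nd_i>\frac y4.$$

Let $\lambda=y^{-1/2}\wedge(8n\sigma^2)^{-1}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives $\mathbb E\exp(\lambda\sum_id_i)\le\exp(n\lambda^2\sigma^2y)\le e^{\lambda y/8}$. By Markov's inequality,

$$\mathbb P\big(\|U_n\|^2>y\big)\le e^{-\lambda y/8}\le e^{-y/(64n\sigma^2)}+e^{-\sqrt y/8}.$$

Integrate over $y\ge2n$, using $e^{-\sqrt y/8}\le Cy^{-2}$. □

**Proof of Theorem 3.**
We first bound $N_\ell=\|\widehat f_\ell-f_\ell\|$ for all $\ell\in\mathbb H$ simultaneously. For $\|v\|=1$, the function $w(u)=\langle G_\ell(\cdot-u),v\rangle$ satisfies $\|w\|_\infty\le\|G_\ell\|$ and, by Young's convolution inequality, $\|w\|\le\gamma$. Hence

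$$\mathbb E\,w(\psi)^2=\int w^2f\le\gamma\|G_\ell\|\,\|f\|.$$

Lemma 2 thus applies with

$$\eta_i=\frac{G_\ell(\cdot-\psi_i)-f_\ell}{2\|G_\ell\|},\qquad\sigma^2=\frac{\gamma\|f\|\sqrt\ell}{4\|G\|}.$$

Multiplying its conclusion by $4\|G\|^2/(n^2\ell)$ and using $n\ell\ge1$, we get

$$\mathbb E\Big(\|\widetilde f_\ell-f_\ell\|^2-\frac{8\|G\|^2}{n\ell}\Big)_+\le\frac Cn\,\ell^{-1/2}e^{-c_0/\sqrt\ell}+\frac C{n^2}.$$

Let $W_1$ be the sum of these positive parts over $\ell\in\mathbb H$. As $\mathbb H$ has at most $n$ elements, $\mathbb EW_1\le C(1+\Sigma)/n$.

By Theorem 1 and the independence of the subjects, $(\mathbb E\Delta)^2\le2A_1\varepsilon$ and $\operatorname{Var}\Delta\le2A_1\varepsilon/n$. Since $\ell^3\ge\varepsilon$, (11) gives

$$\|\widehat f_\ell-\widetilde f_\ell\|^2\le\frac{4A_1\|G'\|^2\varepsilon}{\ell^3}+W_2,\qquad W_2=\frac{2\|G'\|^2}{\varepsilon}(\Delta-\mathbb E\Delta)^2,$$

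with $\mathbb EW_2\le C/n$. Put $W=16\gamma^2(W_1+W_2)$. The conditions on $\kappa_1$ and $\kappa_2$ now yield

$$8\gamma^2N_\ell^2\le V(\ell)+W\quad\text{for all }\ell\in\mathbb H,\qquad\mathbb EW\le\frac{C(1+\Sigma)}n. \tag{12}$$

What remains is the deterministic comparison of [5]. Since $G_m\star\widehat f_\ell=G_\ell\star\widehat f_m$,

$$G_m\star\widehat f_\ell-\widehat f_m=G_\ell\star(\widehat f_m-f_m)-(\widehat f_m-f_m)+G_m\star(f_\ell-f).$$

The norm of the right side is at most $2\gamma N_m+\gamma\|f_\ell-f\|$, so (12) gives $A(\ell)\le2\gamma^2\|f_\ell-f\|^2+W$. For any $\ell\in\mathbb H$, insert $G_{\widehat\ell}\star\widehat f_\ell=G_\ell\star\widehat f_{\widehat\ell}$ and $\widehat f_\ell$ between $\widehat f_{\widehat\ell}$ and $f$. The definitions of $A$ and $\widehat\ell$, followed by (12), give

$$\begin{aligned}
\|\widehat f_{\widehat\ell}-f\|^2&\le3\big(A(\ell)+V(\widehat\ell)\big)+3\big(A(\widehat\ell)+V(\ell)\big)+3\|\widehat f_\ell-f\|^2\\
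&\le6\big(A(\ell)+V(\ell)\big)+6N_\ell^2+6\|f_\ell-f\|^2\\
&\le18\gamma^2\|f_\ell-f\|^2+7V(\ell)+7W.
\end{aligned}$$

Taking expectations and minimizing over $\ell$ proves (7). □

**Proof of Corollary 2.**
Assumption $\mathbf H_3$ was used only to pass from (9) to (10). By (9), every moment of $X(t)$ and $Y$ is bounded uniformly in $t$ and $\varepsilon$, and $(\mathbb E|X(t)-Y|^4)^{1/4}\le C(\varepsilon+|t-\tau|)$. Thus (10) also follows from (8) and the Cauchy–Schwarz inequality. □
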